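\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Example}[Theorem]{Example}

\newcommand{\rev}{\mathsf{rev}}
\newcommand{\ego}{\mathsf{ego}}
\newcommand{\pin}{\mathsf{in}}
\newcommand{\pout}{\mathsf{out}}
\newcommand{\Dup}{\mathrm{Dup}}
\newcommand{\Cyc}{\mathrm{Cyc}}
\newcommand{\Dis}{\mathrm{Dis}}
\newcommand{\step}[1]{\par\medskip\noindent\textsc{#1}}
\newcommand{\topic}[1]{\par\medskip\noindent\textbf{#1}}

\title{The Minimal-Architecture Problem for\\ GNN-Based Entity Resolution Is Decidable}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A matching rule for entity resolution flags a record when one of finitely many patterns occurs around it. A message-passing neural network (MPNN) that is to compute such a rule can be given reverse message passing, incoming ports, outgoing ports and ego IDs. The cheapest sufficient combination is known for a few rules, each through a separate argument.

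We show that it can be computed for every rule. For each of the sixteen architectures and each rule with patterns of size at most $k$, either two graphs of size at most $N(k)$ defeat every network, or a network with $t(k)$ layers is correct on all graphs. The functions $N$ and $t$ are computable.

The central case combines reverse message passing with ego IDs. There the required depth is not bounded in terms of the radius of the patterns, and unbounded counting can be essential. We handle this case by a transfer theorem for colour refinement. The same theorem shows that it is decidable whether a class defined by finitely many forbidden subgraphs is closed under fractional isomorphism, and that boundedly many rounds of refinement recognise the class when it is. We also find all minimal architectures, with optimal depths, for two tasks left open by Ganesan: directed cycles of length at least four, and clusters of three or more duplicates.
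\end{abstract}

\tableofcontents

\section{Introduction}

Entity resolution systems decide whether a record has a duplicate by looking for evidence in a graph of records and attribute values. The evidence may be a second record with the same email address and phone number, a group of records with several attributes in common, or a circular chain of ownership. In each case the criterion is a finite list of patterns, any one of which flags the record.

A plain message-passing neural network (MPNN) detects few such patterns. Egressy et al.~\cite{Egressy} showed that reverse message passing, port numbering and ego IDs together detect all of them. Since these adaptations are costly, Ganesan~\cite{Ganesan} asked which of them a given criterion needs. He answered the question for the predicates $\Dup_r$, which ask for a second entity of the same type sharing $r$ attributes, and partly for the predicates $\Cyc_\ell$, which ask for a directed cycle of length $\ell$. Each of his lower bounds is a small pair of indistinguishable graphs, and each upper bound is a shallow network.

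It is not clear that this method can succeed for other criteria. An architecture might fail only on graphs that are uncomputably large compared with the patterns. It might also fail at every fixed depth, although no single pair of graphs defeats all depths. In that event neither kind of proof would exist. This leads to the question studied here: \emph{can the minimal architectures of an arbitrary matching rule be computed from the rule?}

We prove that they can. Every rule has either a separating pair of computably bounded size or a correct network of computably bounded depth.

The difficulty lies in the architectures that have both reverse message passing and ego IDs. A marked node can count the nodes of each colour around it exactly, and counts can force a pattern to exist without locating a copy. For example, the integrality of network flows lets these architectures detect $m$ disjoint duplicates, a pattern of radius two. Without ports, they need a depth that grows with $m$, and infinitely many embedding values already for $m=3$. A general theorem has to account for every counting argument of this kind.

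\topic{Contributions.}
Theorem~\ref{thm:local} treats the twelve architectures that lack reverse message passing or ego IDs. Theorem~\ref{thm:transfer} is the transfer theorem for colour refinement that handles the other four. Together they give the main result, Theorem~\ref{thm:main}. Theorems~\ref{thm:cluster}, \ref{thm:cycle} and~\ref{thm:disjoint} determine the minimal architectures for clusters, cycles and disjoint duplicates. Table~\ref{tab:summary} collects the results.

\section{Problem Formulation}

Fix finite sets of node types and edge types. A \emph{graph} is a finite directed multigraph with typed nodes and edges. Its \emph{size} is the number of nodes plus the number of edges. Two edges are \emph{parallel} if they have the same source and the same destination. Subgraphs need not be induced. The words connected, tree, walk, cycle and distance ignore directions unless we say ``directed''.

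A \emph{graph class} is specified by a list of permitted triples (source type, edge type, destination type), by whether loops are allowed, and by whether parallel edges of equal type are allowed. A graph without such parallel edges is \emph{simple}. In an \emph{entity-attribute graph} the node types are divided into entity types and attribute types, and the permitted edges are those from entities to attributes.

\subsection{Matching Rules}

\begin{Definition}
A \emph{pattern} is a connected graph with a distinguished node, its root. A \emph{matching rule} $P$ is a finite set of patterns. A graph $G$ with root $u$ is \emph{positive} if some pattern of $P$ is isomorphic to a subgraph of $G$ by a map that sends its root to $u$. Otherwise it is \emph{negative}.
\end{Definition}

In database terms, these are the unions of connected conjunctive queries with inequalities and one free variable. They include $\Dup_r$ and $\Cyc_\ell$. Throughout, $k\ge5$ is an upper bound on the sizes of the patterns.

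\subsection{Architectures}

In a plain MPNN, the initial embedding of a node is its type. In each layer, a node receives along each incoming edge the type of that edge and the embedding of its source. Its new embedding is a function of its old embedding and the multiset of these messages. The output is a function of the final embedding of the root. We place no restriction on these functions. The four adaptations are those of~\cite{Ganesan}.
\begin{itemize}
\item $\rev$: a node also receives, separately, the corresponding multiset over its outgoing edges.
\item $\pin$: each edge carries a natural number, its incoming port. Two edges entering the same node have equal incoming ports if and only if they have the same source.
\item $\pout$: each edge carries an outgoing port. Two edges leaving the same node have equal outgoing ports if and only if they have the same destination.
\item $\ego$: the initial embedding of a node also says whether it is the root.
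\end{itemize}
Ports accompany all messages sent along an edge. Let $A\subseteq\{\rev,\pin,\pout,\ego\}$. An \emph{$A$-input} is a rooted graph of the class, with any valid assignment of the ports named in $A$. An \emph{$A$-MPNN} computes $P$ if it classifies every $A$-input correctly.

\subsection{Research Question}

Call $A$ \emph{sufficient} for $P$ if some $A$-MPNN computes $P$, and \emph{minimal} if, in addition, no proper subset is sufficient. The \emph{minimal-architecture problem} is to list the minimal sets, given a graph class and a rule.

\section{Related Work}

Plain MPNNs have the distinguishing power of colour refinement~\cite{Xu,Morris}. Ports were brought to graph neural networks by Sato et al.~\cite{Sato}, and ego IDs by You et al.~\cite{You}. Egressy et al.~\cite{Egressy} combine them to name nodes by sequences of ports, an idea that we use in our constructions. That ego IDs alone do not tell cycles from closed walks was observed in~\cite{Huang,Egressy}.

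For \emph{counting} copies of a pattern, exact characterisations are known for the Weisfeiler--Leman hierarchy~\cite{Neuen} and for subgraph networks~\cite{Zhang}. They rest on linear relations between subgraph counts and homomorphism counts, which do not settle \emph{detection}. The closest work on detection is by Arvind, Fuhlbr\"uck, K\"obler and Verbitsky~\cite{AFKV}. They classify the single unlabelled patterns whose presence is invariant under colour refinement. Up to isolated vertices, these are the stars, $2K_2$, and three sporadic forests that cannot be counted. Their case analysis does not cover typed patterns or sets of patterns. Butti and Dalmau~\cite{BD} characterise invariance for a different family of properties, constraint satisfaction problems with a fixed template.

For plain message passing, the invariant first-order properties are those of graded modal logic~\cite{Otto,Barcelo}. Wa\l\k{e}ga and Cuenca Grau~\cite{WCG} identify the fragment that is preserved under injective homomorphisms. The unfolding arguments of Section~\ref{sec:local} belong to this tradition. With global counts, networks can express first-order properties outside two-variable counting logic~\cite{HW,FK}. Kuijer et al.~\cite{KTWZ} show that a separation problem for graded modal logic becomes undecidable when inverse modalities and nominals are both present. These are the logical counterparts of $\rev$ and $\ego$.

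We use coverings as in Angluin~\cite{Angluin}, their one-directional version as in Boldi and Vigna~\cite{BV}, and immersions as in Stallings~\cite{Stallings}. The alternative between many disjoint copies and a small hitting set comes from the sunflower lemma~\cite{ER}. The invariance of flows under fractional isomorphism is due to Atserias and Maneva~\cite{AM}.

\subsection{Main Contributions}

\begin{enumerate}
\item \textbf{Decidability and bounded depth.} The minimal-architecture problem is decidable. Moreover, letting the depth grow with the input never makes a further rule computable.
\item \textbf{Finitely many forbidden subgraphs.} Invariance of subgraph containment under colour refinement is decidable for every finite set of patterns, and it implies invariance under boundedly many rounds.
\item \textbf{The open cases of~\cite{Ganesan}.} Clusters require outgoing ports, which none of the co-reference tasks there needed. Cycles have two incomparable minimal architectures, and neither uses all the adaptations.
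\end{enumerate}

\section{Preliminaries}

\subsection{Colour Refinement and MPNNs}

A \emph{labelled graph} may have arbitrary node and edge labels in place of types. Each edge has two \emph{darts}, one at each end. A dart is labelled by the label of its edge and by whether the edge enters or leaves there. The colour $c_0(x)$ is the label of $x$, and
\[
c_{i+1}(x)=\bigl(c_i(x),\ \{\!\!\{(\text{label of }d,\ c_i(\text{other end of }d)) : d\text{ a dart at }x\}\!\!\}\bigr).
\]
The \emph{round-$i$ class} of $x$ is the set of nodes of its graph with colour $c_i(x)$. We write $X\equiv_tY$ if $X$ and $Y$ have the same multiset of round-$t$ colours, and $X\equiv Y$ if this holds for all $t$. The relation $\equiv$ is fractional isomorphism~\cite{RSU}.

We encode an $A$-input as a rooted labelled graph. Nodes are labelled by their initial embeddings, and edges by their types and ports. If $\pin\in A$ or $\{\rev,\pout\}\subseteq A$, we also merge each maximal set of parallel edges into one \emph{bundle}, labelled by its ports and its multiset of types. From now on, inputs and their sizes refer to this encoding. When $\rev\notin A$, the colours of an input are computed from entering darts only.

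A subgraph of an input that contains the root is again an input. An input is positive if and only if it has a positive connected subgraph of size at most $k$.

\begin{Lemma}\label{lem:mpnn}
The output of an $A$-MPNN of depth $t$ is a function of the round-$t$ colour of the root. Conversely, every function of that colour is computed by an $A$-MPNN of depth $t+1$.
\end{Lemma}

\begin{proof}
The first statement follows by induction on the layers. For the second, use integer codes of colours as embeddings. If bundles are used, begin with one extra layer in which each node records the multiset of types at each of its own ports. The receiver of any later message finds the label of the bundle in its own record or in the sender's. It recovers the number of bundles by dividing the number of messages by the bundle size.
\end{proof}

\begin{Definition}
An \emph{$A$-separation pair} for $P$ consists of a positive and a negative $A$-input whose roots have equal colours in every round. Its size is the larger of their sizes.
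\end{Definition}

By Lemma~\ref{lem:mpnn}, every $A$-MPNN errs on one member of such a pair.

\subsection{Immersions and Coverings}

A \emph{morphism} maps nodes to nodes and edges to edges, and preserves labels, sources and destinations. It is an \emph{immersion} if it is injective on the darts at each node, and a \emph{covering} if it is bijective on them. Coverings preserve colours. An \emph{embedding} is a morphism that is injective on nodes and edges. The following facts are standard.

\begin{Lemma}\label{lem:standard}
\begin{enumerate}
\item[(a)] Suppose that the nodes of $X$ and of $Y$ are partitioned into corresponding parts of equal size. Suppose also that the label of a node, and its number of darts of each label into each part, depend only on its part and not on the graph. Then corresponding parts have equal colours in every round, and $X\equiv Y$.
\item[(b)] Let $T$ be a tree with at most $k$ edges, and prescribe a set of allowed round-$i$ colours for the image of each node. For a node $y$ of $T$, the number of such immersions $T\to G$ that send $y$ to $v$ depends only on $c_{i+k}(v)$, and not otherwise on $G$ or $v$.
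\item[(c)] Every labelled graph $Y$ has a covering $\widetilde Y\to Y$ such that $\widetilde Y$ has no cycle of length at most $k$, including lengths one and two. All nodes of $Y$ have the same number $n(Y)$ of preimages, computably bounded in $k$ and the size of $Y$. Every immersion into $Y$ of a tree with at most $k$ edges lifts to an embedding into $\widetilde Y$.
\end{enumerate}
\end{Lemma}

\begin{proof}
Part (a) follows by induction on the round. For (b), the colour $c_{i+k}(v)$ determines the tree of non-backtracking walks of length at most $k$ from $v$, with each walk labelled by the round-$i$ colour of its end. The immersions in question correspond to embeddings of $T$ into this tree.

For (c), let $\Omega$ be the set of reduced words of length at most $k$ in the free group on the edges of $Y$. Right multiplication by an edge $e$ is a partial injection of $\Omega$. Extend it to a permutation $\pi_e$. Give $\widetilde Y$ the nodes $V(Y)\times\mathrm{Sym}(\Omega)$, and an edge from $(x,\gamma)$ to $(y,\gamma\pi_e)$ for each edge $e$ from $x$ to $y$. A cycle of length at most $k$ would spell a nonempty reduced word $w$ that acts as the identity, whereas $w$ sends the empty word to $w$. Finally, an immersion of a tree lifts edge by edge. The lift is injective, since identifying two nodes would create a cycle of length at most $k$.
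\end{proof}

\section{Main Results}

\subsection{Architectures Lacking Reverse Message Passing or Ego IDs}\label{sec:local}

For these twelve architectures, a positive input can be unfolded into a tree-like one that is recognised locally.

\begin{Theorem}\label{thm:local}
There is a computable function $N_1$ with the following property. If $\{\rev,\ego\}\not\subseteq A$ and $P$ has no $A$-separation pair of size at most $N_1(k)$, then the round-$2k$ colour of the root determines whether an $A$-input is positive.
\end{Theorem}

Let $(G,u)$ be positive, and let $(H,v)$ satisfy $c_{2k}(v)=c_{2k}(u)$. We show that $(H,v)$ is positive. All auxiliary inputs below have size computably bounded in $k$, and $N_1(k)$ is such a bound. Hence two auxiliary inputs whose roots agree in every round are both positive or both negative.

\begin{proof}[Proof when $\rev\in A$ and $\ego\notin A$]
A covering of an input, rooted at any preimage of the root, is an input with the same root colours. Let $M\subseteq G$ be positive and of size at most $k$. Then $\widetilde M$ is positive, so it has a positive connected subgraph $T$ of size at most $k$. This subgraph is a tree, and it immerses into $G$ with its root at $u$. By Lemma~\ref{lem:standard}(b), it immerses into $H$ with its root at $v$. Let $Y\subseteq H$ be the image. Since $T$ embeds into $\widetilde Y$, the inputs $\widetilde Y$, $Y$ and $H$ are positive.
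\end{proof}

\begin{proof}[Proof when $\rev\notin A$]
We first say which nodes of an input are \emph{pinned}. If $\ego\notin A$, none is. If $\ego\in A$ and $\pout\notin A$, only the root is. If $\ego,\pout\in A$, all nodes reachable from the root by a directed path are. Thus, when $\pout\in A$, no edge leads from a pinned node to an unpinned one.

\step{Three operations.}
\emph{Pruning} deletes all nodes that have no directed path to the root.

\emph{Winding} keeps the pinned nodes and the edges between them, and replaces each other node $x$ by copies $(x,i)$ for $i\in\mathbb Z_{k+1}$. An edge $x\to y$ becomes the edges $(x,i+1)\to(y,i)$ if neither end is pinned, the edges $x\to(y,i)$ if only $x$ is pinned, and the single edge $(x,0)\to y$ if only $y$ is pinned. An unpinned root $u$ becomes $(u,0)$. Afterwards, every directed cycle of unpinned nodes has length divisible by $k+1$.

\emph{Unfolding} applies to a pruned input without a directed cycle of unpinned nodes. Call a directed path \emph{final} if it starts at an unpinned node, ends at a pinned node or the root, and has no pinned node before its end. Keep the pinned nodes and the edges between them. Replace each unpinned node $x$ by one copy for each final path from $x$. The first edge of the path, if there is one, joins this copy to the node that represents the rest of the path. An edge from a pinned node to $x$ is repeated for every copy of $x$.

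In each case the result maps to the original by a morphism that is bijective on the edges entering each node. So root colours, the graph class and the validity of incoming ports are preserved. If $\pout\in A$, two edges leaving a node share a destination exactly when their images do, so outgoing ports remain valid too. Winding and unfolding leave the set of pinned nodes unchanged.

Call a root-preserving morphism \emph{faithful} if it is injective on the edges entering each node, and no pinned node shares its image with another node.

\step{A tree-like positive input.}
Consider the pruned positive inputs of size at most $k$ that have a faithful morphism to $G$. Pruning a small positive subgraph of $G$ gives one. Choose one, $M$, with the fewest pinned nodes.

Wind $M$, take a positive subgraph of size at most $k$, and prune it. The result $M'$ is positive, its pinned nodes are among those of $M$, and its morphism to $G$ is faithful. By the choice of $M$, the two have the same pinned nodes. A directed cycle of unpinned nodes in $M'$ would therefore have length greater than $k$, so there is none.

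Let $R$ be the unfolding of $M'$. It is positive and has a faithful morphism $\psi$ to $G$. Each node $y$ of $R$ has a shortest directed path to the root of some length $d(y)<k$.

\step{Moving to $H$.}
If $s$ is pinned in $R$, no input has two nodes of colour $c_k(\psi(s))$. For the root, this follows from the ego mark. For any other pinned node, the colour records the outgoing ports along a directed path from the root, and this sequence leads to at most one node.

We define $\chi\colon R\to H$ in order of increasing $d$, sending the root to $v$ and maintaining
\[
c_{2k-d(y)}(\chi(y))=c_{2k-d(y)}(\psi(y)).
\]
Given $\chi(y)$, choose a bijection from the edges entering $\psi(y)$ to those entering $\chi(y)$ that preserves labels and the round-$(2k-d(y)-1)$ colours of sources. Use it to define $\chi$ on the edges entering $y$ and on their sources. An unpinned node is assigned only once. A pinned node may be assigned repeatedly, but always to a node of the same round-$k$ colour, and so to the same node. If $\chi(x)=\chi(s)$ with $s$ pinned, then $c_k(\psi(x))=c_k(\psi(s))$, whence $\psi(x)=\psi(s)$ and $x=s$. Thus $\chi$ is faithful.

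\step{Conclusion.}
Let $Y=\chi(R)\subseteq H$. By faithfulness, its pinned nodes are the images of those of $R$. Lift $\chi$ to the winding of $Y$ by sending an unpinned node $x$ to $(\chi(x),j-1)$, where $j$ is the number of unpinned nodes on the unique final path from $x$. The image $Y'$ is pruned and has no directed cycle of unpinned nodes. Distinct final paths of $R$ have distinct images, again by faithfulness. So $R$ embeds into the unfolding of $Y'$. It follows in turn that this unfolding, $Y'$, the winding of $Y$, $Y$ and $H$ are positive.
\end{proof}

\subsection{A Transfer Theorem for Colour Refinement}

We now consider labelled graphs without roots, with colours computed from all darts. Write $X\succeq_kY$ if every subgraph of $Y$ of size at most $k$ embeds into $X$. Suppose that $G$ and $H$ agree for many rounds and that $G$ contains a small graph $F$. We want to pass from $H$ to $F$ using $\equiv$ only between small graphs.

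\begin{Example}
Let $G$ consist of $n$ directed triangles, let $H$ be the directed cycle $C_{3n}$, and let $F=C_3$. Then $G\equiv H$. Every proper subgraph of $H$ is a union of paths and is not equivalent to any graph containing $F$. So the pair cannot be shrunk by taking subgraphs. For $n\ge k$, however, we have $H\succeq_kC_{3k}\equiv kC_3\supseteq F$.
\end{Example}

In general, large colour classes may be attached to small ones, and attached differently in $G$ and in $H$. Three equivalences nevertheless suffice.

\begin{Theorem}\label{thm:transfer}
There are computable functions $t_0$ and $N_0$ with the following property. Let $G\equiv_{t_0(k)}H$, and let $F\subseteq G$ have size at most $k$. Then there are labelled graphs $X_1,\dots,X_6$ of size at most $N_0(k)$ such that
\[
H\ \succeq_k\ X_1\equiv X_2\ \succeq_k\ X_3\equiv X_4\ \succeq_k\ X_5\equiv X_6\ \supseteq\ F .
\]
A loop or a pair of parallel edges occurs in some $X_i$ only if one with the same edge labels occurs in $G$ or $H$.
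\end{Theorem}

The proof sets aside a bounded set $S$ of nodes that lie in small colour classes. The first and last equivalences remove short cycles outside $S$. The middle one changes how trees are attached to $S$. That step needs trees that are plentiful in $H$ and are attached evenly to the nodes of each small class, and finding them is the main part of the argument.

\begin{proof}
\step{Constants.}
For an integer $K\ge1$, put
\[
z=k(k+1)\,(kK)^k\,(2k+1)^{2k+1}.
\]
Choose a rational $\delta\in(0,1)$ and an integer $q\ge1$ with the following property.
\begin{quote}
$(*)$ Let $\mathcal B\subseteq\{0,1\}^{k^2K}$, and let $w$ be a vector with entries in $\{0,1,\frac12,\dots,\frac1K\}$. If $w$ is within $\ell_\infty$-distance $\delta$ of the convex hull of $\mathcal B$, then $w$ is the average of a list of $q$ members of $\mathcal B$.
\end{quote}
There are finitely many pairs $(\mathcal B,w)$. For each, either the distance is positive or $w$ is a rational convex combination of $\mathcal B$. So $\delta$ and $q$ exist and can be computed by linear programming. Put
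\[
\varepsilon=\frac{\delta}{z(k+1)},\qquad L=(z+1)k,\qquad K^+=K+\Bigl\lceil\frac{z(k+1)}{\varepsilon}\Bigr\rceil .
\]
All these numbers are computable from $k$ and $K$.

\step{Step 1: small and large classes.}
We find $K$ and a round $\rho$ such that each node of $F$ is of one of two kinds in $G$:
\begin{itemize}
\item \emph{small}: its round-$\rho$ class has at most $K$ nodes and equals its round-$(\rho+L)$ class;
\item \emph{large}: its round-$(\rho+L)$ class has more than $K^+$ nodes.
\end{itemize}
Start with $(\rho,K)=(0,1)$, and suppose that some node $x$ of $F$ is of neither kind. If its round-$\rho$ class has more than $K$ nodes, pass to $(\rho+L,K^+)$. This increases the number of nodes of $F$ whose current class is within the current bound, so it happens at most $k$ times. Otherwise pass to $(\rho+L,K)$. Then the class of $x$, which had at most $K$ nodes, has shrunk, so this happens at most $kK$ times in a row. The process therefore stops with $K$ and $\rho+L$ computably bounded in $k$. Let $t_0(k)$ be the bound on $\rho+L$.

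Call the round-$\rho$ classes of the small nodes \emph{cells}, and let $S$ be their union. Then $|S|\le kK$, and no large node lies in $S$. Since $G\equiv_{\rho+L}H$, the classes of the same colours in $H$ have the same sizes, and they too do not split by round $\rho+L$. We identify them with the cells by arbitrary bijections, so that $S$ is a set of nodes of both graphs.

\step{Step 2: edges inside $S$.}
Fix an edge label $\lambda$ used in $F$ and an ordered pair $(C,C')$ of cells, possibly equal. The $\lambda$-edges from $C$ to $C'$ form a biregular bipartite multigraph between a copy of $C$ and a copy of $C'$, with the same degrees in $G$ and $H$. Their number is a multiple of $l=\operatorname{lcm}(|C|,|C'|)$. Split the nodes on each side evenly to get $l$ nodes of equal degree. By K\"onig's theorem, the resulting regular bipartite multigraph is a disjoint union of perfect matchings. This partitions the $\lambda$-edges into biregular factors with $l$ edges each.

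In both graphs keep $k$ factors, or all of them if there are fewer. In $G$, include those that meet $F$. Doing this for all $\lambda,C,C'$ gives graphs $B_G\subseteq G$ and $B_H\subseteq H$ on $S$, of size bounded in $k$ and $K$. They satisfy the hypothesis of Lemma~\ref{lem:standard}(a) with the cells as parts, and $B_G$ contains all edges of $F$ inside $S$.

\step{Step 3: pieces and fragments.}
A \emph{piece} is a labelled graph with a set of pairwise non-adjacent leaves, its \emph{terminals}, and a label-preserving \emph{anchor map} from the terminals to $S$. Its other nodes are \emph{inner}. To \emph{attach} a piece to a graph that contains $S$, add a disjoint copy of it and identify each terminal with its anchor.

If $Y$ is a piece, then so is $\widetilde Y$, with terminals and anchors inherited from $Y$. We will use the following observation twice.
\begin{quote}
$(**)$ Attaching $\widetilde Y_1,\dots,\widetilde Y_p$ to a graph on $S$ gives the same result, up to $\equiv$, as attaching $n(Y_i)$ copies of each $Y_i$.
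\end{quote}
This is Lemma~\ref{lem:standard}(a), with one part for each node of $S$ and one for each inner node of each $Y_i$.

A subgraph $Q$ of $G$ or $H$ yields a piece $Q^\circ$ as follows. Delete the edges inside $S$. Give each remaining edge that has an end $s\in S$ a private terminal in place of $s$, anchored at $s$. Then delete $S$.

A \emph{fragment} is a tree $T$ with at most $k$ edges, together with an immersion $T\to F^\circ$ whose image contains an inner node. Up to isomorphism, the number of fragments is computably bounded in $k$. The terminals of $T$ are the preimages of terminals, and there are at most $k$ of them. Let $h\colon T\to G$ be the composite immersion. It sends inner nodes to large nodes. Its restriction to the terminals is the \emph{home anchor map} of $T$.

A \emph{placement} of $T$ in $G$ or $H$ is an immersion $\varphi$ with $c_\rho(\varphi(y))=c_\rho(h(y))$ for all nodes $y$. It sends terminals into $S$, which defines its anchor map. It sends inner nodes outside $S$, and their images form its \emph{body}. The \emph{shape} of $\varphi$ consists of its anchor map and the partition of the nodes and edges of $T$ according to their images. There are at most $(kK)^k(2k+1)^{2k+1}$ shapes. Two placements of the same shape have images that are isomorphic by a map fixing the anchors.

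Call a shape \emph{abundant} if every set of at most $k(k+1)$ nodes of $H$ is disjoint from the body of some placement of that shape in $H$. Call a list of anchor maps for $T$ \emph{balanced} if it sends each terminal $y$ into the cell of $h(y)$, and equally often to each node of that cell.

\step{Step 4: balancing.}
We claim that every fragment $T$ has a balanced list of $q$ anchor maps, each belonging to an abundant shape.

For each shape that is not abundant, choose at most $k(k+1)$ nodes that meet the bodies of all its placements in $H$. Let $W$ be the union of these sets. Then $|W|\le z$, and every placement in $H$ whose body avoids $W$ has an abundant shape. We cannot simply discard the other placements, since $W$ need not be a union of colour classes and the balance could be lost. We instead remove whole colour classes until $W$ is rarely met.

Run the following process in both $G$ and $H$, for stages $j=0,\dots,z$, starting from $D_0=\emptyset$. Let $I_j$ be the set of placements whose bodies avoid $D_j$. Call a node $v$ \emph{heavy at stage $j$} if, for some inner node $y$ of $T$, more than $\varepsilon|I_j|$ members of $I_j$ send $y$ to $v$. Obtain $D_{j+1}$ by adding the heavy nodes to $D_j$. At most $(k+1)/\varepsilon$ nodes are heavy at each stage, so $|D_j|\le K^+$ for $j\le z$.

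We show by induction that $D_j$ is a union of round-$(\rho+jk)$ classes, with the same colours in $G$ and $H$. Assume this for $j$. By Lemma~\ref{lem:standard}(b), for each node $y$ of $T$,
\begin{equation}\label{eq:count}
\bigl|\{\varphi\in I_j:\varphi(y)=v\}\bigr|\quad\text{is a function of }c_{\rho+(j+1)k}(v),
\end{equation}
and it is the same function in both graphs. Since $\rho+(j+1)k\le\rho+L$, summing over $v$ shows that $|I_j|$ is the same in both graphs. So heaviness is determined by the colour in~\eqref{eq:count}, which completes the induction.

The class of a large node has more than $K^+$ nodes in all these rounds, so it is disjoint from $D_j$. Thus $h\in I_j$ in $G$, and therefore $I_j\ne\emptyset$ in $H$, for every $j\le z$.

A node is heavy at no more than one stage, since all later bodies avoid it. There are $z+1$ stages, so at some stage $j$ no node of $W$ is heavy in $H$. Choose $\varphi$ uniformly at random from $I_j$ in $H$. Its body meets $W$ with probability at most $z(k+1)\varepsilon=\delta$. By~\eqref{eq:count}, and because cells do not split, the image of each terminal is exactly uniform on its cell.

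Represent an anchor map by its $0/1$ incidence vector, indexed by pairs of a terminal and a node of $S$, and padded with zeros. The expected vector $w$ of $\varphi$ has entries $0$ and $1/|C|$ for cells $C$. Conditioning on the body avoiding $W$ changes each entry by at most $\delta$. So $w$ is within $\delta$ of the convex hull of the anchor maps of abundant shapes, and $(*)$ proves the claim.

\step{Step 5: the six graphs.}
Put $m=kq\,|S|!$. Let $\Gamma$ be the group of permutations of $S$ that preserve every cell.
\begin{itemize}
\item $X_6$ is $B_G$ with $n(F^\circ)$ copies of $F^\circ$ attached.
\item $X_5$ is $B_G$ with $\widetilde{F^\circ}$ attached.
\item $X_4$ is $B_G$ with $m$ copies of every fragment attached. For each $\sigma\in\Gamma$, exactly $m/|\Gamma|$ copies use the home anchor map followed by $\sigma$.
\item $X_3$ is $B_H$ with $m$ copies of every fragment attached, using the list from Step~4 repeated $m/q$ times.
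\end{itemize}
For each copy of a fragment $T$ in $X_3$, choose a placement $\varphi$ in $H$ that has an abundant shape and the anchor map of that copy. Put $Y=\varphi(T)^\circ$.
\begin{itemize}
\item $X_2$ is $B_H$ with one $\widetilde Y$ attached for each such copy.
\item $X_1$ is $B_H$ with $n(Y)$ copies of $Y$ attached for each such copy.
\end{itemize}
All six sizes are computably bounded in $k$ and $K$, and hence in $k$.

\step{Step 6: verification.}
We have $F\subseteq X_6$ by Step~2. The equivalences $X_1\equiv X_2$ and $X_5\equiv X_6$ are instances of $(**)$.

\emph{$H\succeq_kX_1$.} A subgraph of $X_1$ of size at most $k$ contains inner nodes of at most $k$ pieces. Each of these pieces is a copy of the image of a placement of abundant shape. A body has at most $k+1$ nodes, so we can choose placements of these shapes in $H$, one after another, with pairwise disjoint bodies. Together with $B_H\subseteq H$, they embed the subgraph into $H$.

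\emph{$X_2\succeq_kX_3$.} Each $\varphi$ induces an immersion $T\to Y$ that preserves anchors. By Lemma~\ref{lem:standard}(c), it lifts to an embedding $T\to\widetilde Y$. So $X_3$ embeds into $X_2$.

\emph{$X_3\equiv X_4$.} Take as parts the cells and, for each inner node of each fragment, the set of its $m$ copies. In both graphs the lists of anchor maps are balanced. Hence a terminal with cell $C$ contributes exactly $m/|C|$ darts to each node of $C$. By this and Step~2, Lemma~\ref{lem:standard}(a) applies.

\emph{$X_4\succeq_kX_5$.} Let $Q\subseteq X_5$ have size at most $k$. Its part outside $B_G$ comes from a subgraph of $\widetilde{F^\circ}$ with at most $k$ edges, which is a forest. This forest has at most $k$ components, and each is a fragment attached by its home anchor map. The graph $X_4$ contains at least $k$ copies of every fragment attached in this way. So $Q$ embeds into $X_4$.

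Finally, a loop or a pair of parallel edges in some $X_i$ lies in $B_G$, in $B_H$, or within one attached piece. Every piece used has an immersion into $G$ or $H$ that agrees with its anchor map up to a permutation of $S$. This immersion carries the loop to a loop, and the pair to a pair of distinct parallel edges.
\end{proof}

\begin{Corollary}\label{cor:forbidden}
Given a finite set $\mathcal F$ of undirected simple graphs of size at most $k$, it is decidable whether the class of simple graphs with no subgraph in $\mathcal F$ is closed under fractional isomorphism. If it is, then it is closed under $\equiv_{t_0(k)}$.
\end{Corollary}

\begin{proof}
The proof of Theorem~\ref{thm:transfer} applies to undirected simple graphs with three changes. Darts record no direction, edges are oriented arbitrarily for the construction in Lemma~\ref{lem:standard}(c), and Step~2 takes $B_G$ and $B_H$ to be the subgraphs induced on $S$. All $X_i$ are then simple.

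Test whether the class is closed under $\equiv$ on graphs of size at most $N_0(k)$. If it is not, it is not closed. If it is, let $G\equiv_{t_0(k)}H$ with $H$ in the class. If $G$ contained some $F\in\mathcal F$, membership would pass along the chain from $H$ to $X_6\supseteq F$, which is impossible.
\end{proof}

\subsection{The Minimal-Architecture Problem}

We can now prove the main result.

\begin{Theorem}\label{thm:main}
There are computable functions $t$ and $N$ with the following property. For every graph class, every matching rule $P$ with patterns of size at most $k$, and every $A\subseteq\{\rev,\pin,\pout,\ego\}$, exactly one of the following holds.
\begin{enumerate}
\item[(a)] \textbf{(Small obstruction.)} $P$ has an $A$-separation pair of size at most $N(k)$.
\item[(b)] \textbf{(Bounded depth.)} An $A$-MPNN of depth $t(k)$ computes $P$.
\end{enumerate}
It is decidable which alternative holds. Consequently, the minimal-architecture problem is decidable.
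\end{Theorem}

To apply the transfer theorem, we need to know that the root can count the nodes near it. Let $G_k$ be the subgraph of an input $G$ induced on the nodes within distance $k$ of the root.

\begin{Lemma}\label{lem:ball}
Let $\{\rev,\ego\}\subseteq A$. If the roots of two $A$-inputs $G$ and $H$ have the same round-$(i+2k)$ colour, then $G_k\equiv_iH_k$.
\end{Lemma}

\begin{proof}
The colour $\gamma=c_{i+k}(x)$ determines whether $x$ lies in $G_k$. If it does, $\gamma$ also determines the distance $d$ from $x$ to the root, the number $w>0$ of walks of length $d$ between them, and the round-$i$ colour of $x$ within $G_k$. The colour of the root determines the number of walks of length $d$ from the root to nodes of colour $\gamma$. Dividing by $w$ gives the number of these nodes.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $N=\max(N_0,N_1)$ and $t(k)=t_0(k)+2k+1$. The alternatives exclude each other by Lemma~\ref{lem:mpnn}. Suppose that (a) fails. By the same lemma, it suffices to show that the round-$(t_0(k)+2k)$ colour of the root determines positivity. Theorem~\ref{thm:local} does this unless $\{\rev,\ego\}\subseteq A$, so assume that $A$ contains both.

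\step{Transfer.}
Let $G$ be positive, and let $H$ have the same root colour in that round. Take a positive subgraph $F\subseteq G_k$ of size at most $k$. Lemma~\ref{lem:ball} and Theorem~\ref{thm:transfer} give a chain from $H_k$ through $X_1,\dots,X_6$ to $F$.

We check that each $X_i$ is an $A$-input. Consider the following conditions: all edges have permitted types; at most one node has the ego mark; and, for each kind of port in $A$, distinct bundles at a node have distinct ports there. Each condition is determined by the multiset of round-$1$ colours, and each violation lies in a subgraph of size at most $5$. So the conditions pass along the chain from left to right. The existence of a marked node passes from right to left, and we take it as the root. The restrictions on loops and parallel edges, including the absence of parallel bundles, hold by the last sentence of Theorem~\ref{thm:transfer}.

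Now $X_6$ is positive. Positivity passes leftwards across $\succeq_k$, because patterns have size at most $k$. It passes across each $\equiv$, because the two marked nodes agree in every round and (a) fails. Hence $H$ is positive.

\step{The algorithm.}
Given a separation pair of size at most $N(k)$, rename its ports injectively into $\{1,\dots,4N(k)\}$, and reduce every multiplicity above $k$ in a bundle to $k$. This applies the same function to the labels of both inputs and does not affect positivity. The result is again a separation pair, and it belongs to a finite list that can be generated. For each pair on the list, test positivity directly, and compare the roots by running colour refinement on the disjoint union until it stabilises. Doing this for all sixteen sets $A$ yields the minimal ones.
\end{proof}

\subsection{Clusters of Duplicates}

Two entities \emph{share} a pair $(a,\tau)$ if both have an edge of type $\tau$ to the attribute $a$. The rule $\Dup_{s,r}$ asks for $s$ entities of the same type, one of them the root, that all share $r$ common pairs. For $s=2$ this is $\Dup_r$. The case $s\ge3$ was left open in~\cite{Ganesan}.

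\begin{Theorem}\label{thm:cluster}
Let $s\ge3$ and $r\ge2$. The following hold both on simple and on arbitrary entity-attribute graphs.
\begin{enumerate}
\item[(a)] \textbf{(Necessity.)} Every MPNN that computes $\Dup_{s,r}$ uses $\rev$, $\ego$ and $\pout$, and has at least four layers.
\item[(b)] \textbf{(Sufficiency.)} A four-layer $\{\rev,\ego,\pout\}$-MPNN computes $\Dup_{s,r}$.
\end{enumerate}
\end{Theorem}

\begin{proof}[Proof of part (a): necessity]
Use a single edge type. Without $\rev$, an entity receives no messages. Without $\ego$, the biclique $K_{s,r}$ with any ports forms a separation pair with a covering of it that has no $4$-cycle.

For $A=\{\rev,\ego,\pin\}$, let $Y=K_{s-1,r}$, where the edges of the $i$th entity have incoming port $i$. Take $n(Y)$ copies of $Y$ on one side and $\widetilde Y$ on the other. On each side add a root with an edge of incoming port $s$ to every attribute. The roots agree in every round by Lemma~\ref{lem:standard}(a). The first input is positive. The second is negative, because a cluster contains a $4$-cycle that avoids the root.

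For the depth, compare $K_{s,r}$ with its tree of non-backtracking walks of length at most three from the root, with inherited ports. No nontrivial such walk returns to the root. So the two roots have the same round-$3$ colour, even with all four adaptations.
\end{proof}

\begin{proof}[Proof of part (b): sufficiency]
In layer~1, each attribute $a$ of the root stores the outgoing port $p(a)$ of the root's edges to it, the types of these edges, and the type of the root. Distinct attributes get distinct numbers $p(a)$.

In layer~2, each non-root entity $v$ of the root's type stores a multiset $U(v)$. It contains $(p(a),\tau)$ once for each $\tau$-edge from $v$ to an attribute $a$ to which the root also has a $\tau$-edge.

In layer~3, the attribute $a$ considers each set $Q$ of $r$ pairs that contains some $(p(a),\tau)$ and is contained in a received multiset. Over its incoming $\tau$-edges from entities $v$ with $Q\subseteq U(v)$, it sums the reciprocal of the multiplicity of $(p(a),\tau)$ in $U(v)$. The sum is the number of distinct entities $v$ with $Q\subseteq U(v)$. The attribute raises a flag if some sum is at least $s-1$. In layer~4, the root accepts if it receives a flag.
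\end{proof}

\subsection{Cycle Detection}

The rule $\Cyc_\ell$ asks for a directed cycle on $\ell$ distinct nodes through the root. Ganesan~\cite{Ganesan} proved that it needs ego IDs, and asked whether reverse message passing and ports are each necessary on general graphs.

\begin{Theorem}\label{thm:cycle}
Let $\ell\ge4$. On typed directed multigraphs, the minimal sets for $\Cyc_\ell$ are exactly $\{\ego,\pout\}$ and $\{\ego,\rev,\pin\}$. For both, the optimal depth is $\ell$. The same holds on simple graphs without loops.
\end{Theorem}

\begin{proof}[Proof of necessity]
A set that contains neither of the two lies within $\{\rev,\pin,\pout\}$, $\{\ego,\rev\}$ or $\{\ego,\pin\}$. For the first, the directed cycles $C_\ell$ and $C_{2\ell}$ with all ports equal to $1$ form a separation pair, as in~\cite{Ganesan}. With ego IDs added, their roots still agree in round $\ell-1$, which proves the bound on the depth.

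For the other two, let $x_1,x_2$ be opposite nodes of a directed cycle of length $2(\ell-2)$ in the first input. In the second, let them lie on two disjoint directed cycles of length $\ell-2$. In both, add a root $u$ and the edges $u\to x_i$ and $x_i\to u$ for $i=1,2$. The first input has the $\ell$-cycle $u\to x_1\to\dots\to x_2\to u$. In the second, every directed cycle through $u$ has length two.

Partition the nodes into $\{u\}$ and the pairs of nodes that lie $j$ steps after $x_1$ and $x_2$, for $0\le j<\ell-2$. Lemma~\ref{lem:standard}(a) gives a separation pair for $\{\ego,\rev\}$. For $\{\ego,\pin\}$, put port $1$ on the cycle edges, port $2$ on $u\to x_i$, and port $i$ on $x_i\to u$. The entering darts of a node still depend only on its part, so the same induction applies.
\end{proof}

\begin{proof}[Proof of sufficiency]
Let $\Pi_i(y)$ be the set of sequences of outgoing ports along directed paths of length $i$ from the root to $y$ without repeated nodes. The set $\Pi_0(y)$ is given by the ego mark. A sequence determines the nodes of its path. Hence $\Pi_i(y)$ consists of the sequences $wp$ such that some edge $x\to y$ has port $p$, $w\in\Pi_{i-1}(x)$, and no prefix of $w$ lies in $\Pi_0(y)\cup\dots\cup\Pi_{i-1}(y)$. Here the prefixes include the empty sequence and $w$ itself.

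So $y$ can compute $\Pi_i(y)$ in layer $i$ from forward messages. In layer $\ell$, the root accepts if some predecessor $x$ has $\Pi_{\ell-1}(x)\ne\emptyset$. For $\{\ego,\rev,\pin\}$, run this network on the reversed graph, where the incoming ports serve as outgoing ports.
\end{proof}

\subsection{Disjoint Duplicates}

Our last result shows that the case $\{\rev,\ego\}$ of Theorem~\ref{thm:main} differs in kind from plain message passing. Consider simple entity-attribute graphs with one entity type, one edge type and two attribute types, email and phone. The rule $\Dis_m$ asks for $m$ other entities, each of which shares an email and a phone with the root, with all $2m$ attributes distinct. Every node of its pattern is within distance two of the root.

\begin{Theorem}\label{thm:disjoint}
\begin{enumerate}
\item[(a)] \textbf{(Architecture.)} For $m\ge1$, the only minimal set for $\Dis_m$ is $\{\rev,\ego\}$.
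\item[(b)] \textbf{(Depth.)} For even $m\ge4$, a $\{\rev,\ego\}$-MPNN that computes $\Dis_m$ has at least $m/2$ layers.
\item[(c)] \textbf{(Precision.)} No $\{\rev,\ego\}$-MPNN whose embeddings range over a finite set computes $\Dis_3$.
\end{enumerate}
\end{Theorem}

\begin{proof}[Proof of part (a)]
Without $\rev$ the root receives no messages. Without $\ego$, the pattern and a covering of it with no $4$-cycle form a separation pair. By Theorem~\ref{thm:main}, it remains to exclude a $\{\rev,\ego\}$-separation pair $G,H$, with $G$ positive. We use an averaging argument, as in~\cite{AM}.

By Lemma~\ref{lem:ball}, $G_k\equiv H_k$. So their stable colour classes have equal sizes and are joined by biregular graphs of equal degrees. Consider flows from the root's emails through non-root entities to the root's phones, with capacity one at each node. These three sets are unions of classes. In $G_k$ there is a flow of value $m$. For any two classes, spread the total flow between them evenly over the edges between the corresponding classes of $H_k$. Each node of $H_k$ then receives and sends the average for its class in $G_k$. This is a feasible flow of value $m$. By the integrality theorem for flows, $H$ is positive.
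\end{proof}

For a bipartite multigraph $B$ between emails and phones, define an input $I(B)$ as follows. The root points to every node of $B$, and each edge of $B$ is replaced by an entity that points to its two ends. Then $I(B)$ is positive if and only if $B$ has a matching with $m$ edges.

\begin{proof}[Proof of part (b)]
Write $m=2j$. Let $B$ consist of two paths on $2j$ nodes each. Let $B'$ consist of a path on $2j+1$ nodes that ends in two emails and a path on $2j-1$ nodes that ends in two phones. Their largest matchings have $m$ and $m-1$ edges.

No node is within distance $j-2$ of both ends of its path. So the round-$(j-1)$ colour of a node is determined by its type and its distance to the nearer end, capped at $j-1$. Both graphs have $2j$ nodes and two ends of each type. Hence $B\equiv_{j-1}B'$.

By induction on $i$, the round-$i$ colour of a node of $I(B)$ is determined by the multiset of round-$i$ colours of $B$, together with its own colour in $B$ if it is an attribute, or the colours of its two attributes if it is a non-root entity. So the roots of $I(B)$ and $I(B')$ agree in round $j-1$.
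\end{proof}

\begin{proof}[Proof of part (c)]
Consider an attribute whose predecessors are the root and $n$ other entities with a common embedding. Let $f_n$ record, for every layer, its new embedding as a function of its old embedding, that of the root, and the common one. There are finitely many possibilities for $f_n$. Schur's theorem states that every finite colouring of the positive integers has a monochromatic triple $n_1,n_2,n_1+n_2$. So we may choose $n_1,n_2$ with $f_{n_1}=f_{n_2}=f_{n_1+n_2}$.

Take emails $a_1,a_2,a_3$ and phones $b_1,b_2,b_3$. Let $B$ have $n_1$ edges $a_ib_i$ for each $i$. Let $B'$ have $n_1$ edges each for $a_1b_1$ and $a_3b_2$, and $n_2$ edges each for $a_2b_1$ and $a_3b_3$. Only $B$ has a matching with three edges. All degrees lie in $\{n_1,n_2,n_1+n_2\}$. By induction on the layers, an embedding in $I(B)$ or $I(B')$ therefore depends only on whether the node is the root, another entity, an email or a phone. The network gives the same answer on both inputs.
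\end{proof}

\section{Discussion}

\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{llll}
\textbf{Rule} & \textbf{Minimal adaptation sets} & \textbf{Depth} & \textbf{Thm}\\ \hline
Any, with patterns of size $\le k$ & computable from the rule & at most $t(k)$ & \ref{thm:main}\\
$\Dup_{s,r}$, $s\ge3$, $r\ge2$ & $\{\rev,\ego,\pout\}$ & exactly $4$ & \ref{thm:cluster}\\
$\Cyc_\ell$, $\ell\ge4$ & $\{\ego,\pout\}$ and $\{\ego,\rev,\pin\}$ & exactly $\ell$ & \ref{thm:cycle}\\
$\Dis_m$, $m\ge4$ even & $\{\rev,\ego\}$ & at least $m/2$ & \ref{thm:disjoint}\\ \hline
\end{tabular}
\caption{Minimal architectures, on the graph classes named in the theorems.}
\label{tab:summary}
\end{table}

\noindent\textbf{Separation pairs are a complete method.}
Whenever an architecture is insufficient for a rule, one pair of graphs defeats it at all depths. In particular, if for each $n$ some $A$-MPNN is correct on all inputs of size at most $n$, then one $A$-MPNN of depth $t(k)$ is correct on all inputs. For architectures with $\rev$ and $\ego$, the proof also shows where to look for the pair. Its members differ either by a covering outside a bounded set of nodes, or by a balanced change in how trees are attached to that set.

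\topic{The role of outgoing ports.}
Outgoing ports are dispensable for all the pairwise tasks of~\cite{Ganesan}. They become necessary once three records must share two attributes. For cycles they can replace both reverse message passing and incoming ports. So universal cycle detection does not require the full set of adaptations, contrary to the statement in the summary table of~\cite{Ganesan}.

\topic{Limitations and future work.}
The bounds $t$ and $N$ arise from an iterated construction and are far too large for the algorithm to be run. For the twelve architectures of Theorem~\ref{thm:local}, depth $2k+1$ suffices. We do not know whether polynomial depth suffices for all sixteen. We also do not obtain an algorithm for the exact optimal depth of a general rule. Our networks use unrestricted aggregation and update functions, so the results concern what can be represented and not what can be learned. Theorem~\ref{thm:disjoint}(c) shows that the networks in Theorem~\ref{thm:main}(b) cannot always have finite precision. Finally, the proofs use that a positive input stays positive when nodes and edges are added, and rules with negated patterns remain open.

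\begin{thebibliography}{99}
\addcontentsline{toc}{section}{References}
\small

\bibitem{Angluin} D. Angluin. Local and global properties in networks of processors. In \emph{STOC}, 1980.

\bibitem{AFKV} V. Arvind, F. Fuhlbr\"uck, J. K\"obler and O. Verbitsky. On Weisfeiler--Leman invariance: subgraph counts and related graph properties. \emph{J. Comput. Syst. Sci.}, 113, 2020. arXiv:1811.04801.

\bibitem{AM} A. Atserias and E. Maneva. Sherali--Adams relaxations and indistinguishability in counting logics. \emph{SIAM J. Comput.}, 42, 2013.

\bibitem{Barcelo} P. Barcel\'o, E. V. Kostylev, M. Monet, J. P\'erez, J. L. Reutter and J. P. Silva. The logical expressiveness of graph neural networks. In \emph{ICLR}, 2020.

\bibitem{BV} P. Boldi and S. Vigna. Fibrations of graphs. \emph{Discrete Math.}, 243, 2002.

\bibitem{BD} S. Butti and V. Dalmau. The complexity of the distributed constraint satisfaction problem. arXiv:2007.13594, 2020.

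\bibitem{Egressy} B. Egressy, L. von Niederh\"ausern, J. Blanu\v{s}a, E. Altman, R. Wattenhofer and K. Atasu. Provably powerful graph neural networks for directed multigraphs. In \emph{AAAI}, 2024.

\bibitem{ER} P. Erd\H{o}s and R. Rado. Intersection theorems for systems of sets. \emph{J. London Math. Soc.}, 35, 1960.

\bibitem{FK} M. Funk and D. Kojelis. Understanding the expressive power of GNNs with global readout. arXiv:2604.22870, 2026.

\bibitem{Ganesan} A. Ganesan. A tight expressivity hierarchy for GNN-based entity resolution in master data management. arXiv:2603.27154, 2026.

\bibitem{HW} S. P. Hauke and P. A. Wa\l\k{e}ga. Aggregate-combine-readout GNNs are more expressive than logic $C^2$. In \emph{AAAI}, 2026.

\bibitem{Huang} Y. Huang, X. Peng, J. Ma and M. Zhang. Boosting the cycle counting power of graph neural networks with I$^2$-GNNs. In \emph{ICLR}, 2023.

\bibitem{KTWZ} L. Kuijer, T. Tan, F. Wolter and M. Zakharyaschev. Separation and definability in fragments of two-variable first-order logic with counting. arXiv:2504.20491, 2025.

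\bibitem{Morris} C. Morris, M. Ritzert, M. Fey, W. L. Hamilton, J. E. Lenssen, G. Rattan and M. Grohe. Weisfeiler and Leman go neural: higher-order graph neural networks. In \emph{AAAI}, 2019.

\bibitem{Neuen} D. Neuen. Homomorphism-distinguishing closedness for graphs of bounded treewidth. In \emph{STACS}, 2024.

\bibitem{Otto} M. Otto. Graded modal logic and counting bisimulation. arXiv:1910.00039, 2019.

\bibitem{RSU} M. V. Ramana, E. R. Scheinerman and D. Ullman. Fractional isomorphism of graphs. \emph{Discrete Math.}, 132, 1994.

\bibitem{Sato} R. Sato, M. Yamada and H. Kashima. Approximation ratios of graph neural networks for combinatorial problems. In \emph{NeurIPS}, 2019.

\bibitem{Stallings} J. R. Stallings. Topology of finite graphs. \emph{Invent. Math.}, 71, 1983.

\bibitem{WCG} P. A. Wa\l\k{e}ga and B. Cuenca Grau. Structural preservation and the logical expressiveness of graph neural networks. arXiv:2606.17882, 2026.

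\bibitem{Xu} K. Xu, W. Hu, J. Leskovec and S. Jegelka. How powerful are graph neural networks? In \emph{ICLR}, 2019.

\bibitem{You} J. You, J. Gomes-Selman, R. Ying and J. Leskovec. Identity-aware graph neural networks. In \emph{AAAI}, 2021.

\bibitem{Zhang} B. Zhang, J. Gai, Y. Du, Q. Ye, D. He and L. Wang. Beyond Weisfeiler--Lehman: a quantitative framework for GNN expressiveness. In \emph{ICLR}, 2024.

\end{thebibliography}
\end{document}
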